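# Quantitative Support and Posterior Contraction Rates for Stick-Breaking Priors on Spherical Correlation Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Porcu, Bissiri, Tagle, Soza and Quintana proved that a stick-breaking prior on Schoenberg coefficients charges every uniform ball of isotropic correlation functions on $\mathbb S^d$. For GEM priors and their mixtures, we give an explicit lower bound for the mass of every such ball. We then study the posterior based on $m$ replicates of a centered, unit-variance Gaussian field, observed without noise at $N$ sites, with $2\le d<\infty$. Suppose that the sites are quasi-uniform, with no nearly antipodal pairs other than exact ones, and that the true coefficients have exact order $n^{-1-s}$. We show that the minimax rate in the uniform norm is $m^{-1/2}+N^{-s/d}$. For $d\ge3$, the posterior attains this rate for all $s$, $m$ and $N$, without knowledge of $s$ and without logarithmic loss. For $d=2$, it does so when $N\le m^\gamma$, provided that either the coefficients satisfy a smoothness condition in $n$ and $\gamma$ is any fixed number, or $s>1/\sqrt2$ and $\gamma<4s+2$.

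**Keywords:** correlation function, minimax rate, nonparametric Bayes, posterior contraction, Schoenberg coefficients, spheres.

## 1 Introduction

A prior with full support rules out no candidate in advance. It may still give the truth so little mass that the posterior approaches it slowly, or not at all. This paper studies that gap for correlation functions of global data.

### 1.1 Context and State of the Art

A continuous isotropic correlation function on a sphere is a mixture of Gegenbauer polynomials (Schoenberg, 1942). Porcu et al. (2021) put a stick-breaking prior on the mixing weights, and their Theorem 1 states that the resulting prior has full support under uniform convergence. They also prove that the posterior is Lipschitz in the data, and they observe in simulations that it concentrates as the number of replicates grows.

The construction and its support were later studied for multivariate fields by Alegría et al. (2021) and for longitudinally integrated covariances by Bissiri et al. (2022). We know of no quantitative form of the support theorem, and of no consistency theorem or contraction rate for this posterior.

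### 1.2 Rates for Covariance Estimation: Literature Review

The general theory of contraction rates combines prior mass with tests (Schwartz, 1965; Ghosal et al., 2000). Lower bounds for Pitman–Yor weights, obtained from the stick-breaking representation, appear in Scricciolo (2014). Posterior rates are known for spectral densities of time series (Rousseau et al., 2012) and for finitely many covariance parameters under infill sampling (Li et al., 2022). Durastanti (2026) gives posterior rates on spheres when the unknown is a regression function.

On the frequentist side, Caponera et al. (2022) estimate anisotropic covariances on the sphere from replicates observed at random sites. Marceca et al. (2026) find minimax rates for individual spectral coefficients, given one realization on a subdomain of $\mathbb S^2$. None of these results covers a nonparametric posterior for the correlation function under noiseless point sampling.

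### 1.3 Our contribution

(a) **Quantitative support.** For GEM priors and their mixtures, we bound the mass of every ball from below. For fixed GEM parameters, $2\le d<\infty$, and coefficients of exact polynomial order, we find the order of its logarithm, except at one critical parameter value (Theorem 1).

(b) **From prior support to posterior concentration.** For $2\le d<\infty$, we prove a finite-sample bound on the posterior error, under a condition on the marginal likelihood (Theorem 2). It implies uniform-norm consistency at every strictly positive definite correlation function, when first $m\to\infty$ and then the sites become dense.

(c) **Minimax contraction.** Under the conditions in the abstract, the posterior contracts at rate $m^{-1/2}+N^{-s/d}$ (Theorem 5). No estimator does better over the class (Proposition 6).

Section 2 fixes notation. Section 3 treats the prior, Section 4 the general posterior bound, and Section 5 the rates. Section 6 lists what remains open. All proofs are in the Supplementary Material at the end of the paper.

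## 2 Mathematical Background

### 2.1 Correlation Functions on $d$-Dimensional Spheres

Let $\theta(x,y)=\arccos(x^\top y)$. Let $c_n$ be the Gegenbauer polynomial of degree $n$ and index $(d-1)/2$, normalized by $c_n(1)=1$, with $c_n(t)=t^n$ when $d=\infty$. Write $\Delta_\infty$ for the set of probability sequences $b=(b_n)_{n\ge0}$. The class $\Psi_d$ of continuous isotropic correlation functions consists of the functions
$$\psi_b(\theta)=\sum_{n\ge0}b_nc_n(\cos\theta),\qquad b\in\Delta_\infty .$$
Since $|c_n|\le1$,
$$\|\psi_b-\psi_{b'}\|_\infty\le\|b-b'\|_1. \tag{1}$$
Put $R_n(b)=\sum_{k\ge n}b_k$. For $s>0$, define
$$\mathcal B(s,A)=\{b\in\Delta_\infty:\ A^{-1}\le (n+1)^{1+s}b_n\le A\ \text{ for all } n\}.$$

We write $\lesssim$ and $\asymp$ for comparisons up to constants, whose dependence is specified in each statement. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm.

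### 2.2 Spectral Representation of the Field

Let $2\le d<\infty$, and let $\omega$ be the uniform probability measure on $\mathbb S^d$. Let $Y_{nl}$, $1\le l\le h_n$, be real spherical harmonics of degree $n$, orthonormal in $L^2(\omega)$. Then
$$n+1\le h_n\asymp(n+1)^{d-1},\qquad \sum_lY_{nl}(x)Y_{nl}(y)=h_nc_n(x^\top y).$$
A centered Gaussian field with covariance $\psi_b$ is
$$Z(x)=\sum_{n,l}a_{nl}Y_{nl}(x),\qquad a_{nl}\sim\mathcal N(0,b_n/h_n)\ \text{ independent}. \tag{2}$$
The series converges almost surely at each $x$.

## 3 Quantitative Support of the Prior

For $0\le\alpha<1$ and $\vartheta>-\alpha$, put $\vartheta_n=\vartheta+(n+1)\alpha$. The $\mathrm{GEM}(\alpha,\vartheta)$ distribution is the law of
$$B_n=W_n\prod_{k<n}(1-W_k),\qquad W_n\sim\mathrm{Beta}(1-\alpha,\vartheta_n)\ \text{ independent}.$$
Throughout, $\Pi$ is a mixture of these laws under an arbitrary fixed distribution for $(\alpha,\vartheta)$, possibly a point mass. This includes the hierarchical prior (21)–(23) of Porcu et al. (2021).

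**Theorem 1.** *For $b^\circ\in\Delta_\infty$, let $\varphi(\epsilon)=-\log\Pi(\|\psi_B-\psi_{b^\circ}\|_\infty\le\epsilon)$.*

1. *Let $1\le d\le\infty$, $0<\epsilon\le1$, and let $J\ge1$ satisfy $R_J(b^\circ)\le\epsilon/4$. Then, with $C$ depending only on $\Pi$,*
$$\varphi(\epsilon)\le-\log\Pi(\|B-b^\circ\|_1\le\epsilon)\le CJ\log(2J/\epsilon).$$
2. *Let $2\le d<\infty$, $\Pi=\mathrm{GEM}(\alpha,\vartheta)$ and $b^\circ\in\mathcal B(s,A)$. As $\epsilon\to0$,*
$$\varphi(\epsilon)\asymp\begin{cases}\epsilon^{-1/s}\log(1/\epsilon),&\alpha=0,\\ \epsilon^{-1/s},&\alpha>0,\ \alpha\ne1/(1+s).\end{cases}$$
*If $\alpha=1/(1+s)$, then $\varphi(\epsilon)\lesssim\epsilon^{-1/s}$. The constants depend on $d,s,A,\alpha,\vartheta$.*

Theorem 1 of Porcu et al. (2021) asserts that $\varphi(\epsilon)<\infty$. It allows more general sticks, whose densities can be arbitrarily small, so a quantitative version has to restrict their law.

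The customary balance $m\epsilon^2=\epsilon^{-1/s}$ would suggest a posterior rate of $m^{-s/(2s+1)}$. We show next that the posterior can do better.

## 4 Statistical Model and Posterior Concentration

From now on $2\le d<\infty$. Let $x_1,\dots,x_N$ be distinct sites with covering radius at most $1/K$, where $K\ge1$. That is, every point of $\mathbb S^d$ is within distance $1/K$ of a site. Put
$$\theta_{jk}=\theta(x_j,x_k),\qquad G_n=(c_n(\cos\theta_{jk}))_{j,k},\qquad \Sigma_b=\sum_nb_nG_n .$$
As in Porcu et al. (2021), the data $\mathbf Z$ consist of $m$ independent $\mathcal N_N(0,\Sigma_b)$ vectors. We write $p_b$ for their joint density. By Proposition 2 of that paper, $\Sigma_B$ is almost surely nonsingular, so $p_\Pi=\int p_b\,\Pi(db)$ is a positive density.

Let $b^\circ$ be the true sequence, and assume that $\Sigma_{b^\circ}$ is nonsingular. We measure the error by
$$\mathcal R(b^\circ)=\mathbb E_{b^\circ}\int\|b-b^\circ\|_1\,\Pi(db\mid\mathbf Z).$$
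By (1), this bounds the uniform-norm risk of the posterior mean of $\psi_B$. By Markov's inequality, it is also a contraction rate in the uniform norm. Define
$$M=mK^{d-1},\qquad D=K+\log m+\tfrac12\log\int p_{b^\circ}^2/p_\Pi .$$

**Theorem 2.** *There are $\kappa,\kappa_0,C_0>0$, depending only on $d$, such that if $D\le\kappa_0M$, then*
$$\mathcal R(b^\circ)\le C_0\left\{m^{-1/2}+\eta+(\eta D/M)^{1/2}\right\},\qquad \eta=R_{\lfloor\kappa K\rfloor}(b^\circ).$$

The prior enters only through $D$, and in the bound $D$ is multiplied by the small tail mass $\eta$. The term $m^{-1/2}$ carries no cost for prior mass. We obtain it by adding the unobserved coefficients in (2) to the posterior and integrating by parts on the simplex.

Theorem 1 controls $D$ as follows.

**Proposition 3.** *Let $\lambda$ be the least eigenvalue of $\Sigma_{b^\circ}$. Suppose that $b^*\in\Delta_\infty$ satisfies $R_J(b^*)=0$ and $\|\Sigma_{b^*}-\Sigma_{b^\circ}\|\le\lambda/6$. Then, with $C$ depending only on $\Pi$,*
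$$\log\int p_{b^\circ}^2/p_\Pi\le CJ\log(2JNm/\lambda)+3m\lambda^{-2}\|\Sigma_{b^*}-\Sigma_{b^\circ}\|_F^2 .$$

**Corollary 4.** *For fixed sites and every $b^\circ$ with $\Sigma_{b^\circ}$ nonsingular,*
$$\limsup_{m\to\infty}\mathcal R(b^\circ)\le C_0R_{\lfloor\kappa K\rfloor}(b^\circ).$$

The right side tends to zero as the sites become dense. No smoothness of $\psi_{b^\circ}$ and no separation of the sites is needed.

## 5 Minimax Contraction Rates

Fix $\rho\ge1$ and put $q=1/(\rho K)$. We call the sites *$\rho$-uniform* if their covering radius is at most $1/K$ and
$$\theta_{jk}\in[q,\pi-q]\cup\{\pi\}\qquad\text{for all } j\ne k .$$
Then $N\asymp K^d$. Every quasi-uniform grid that is symmetric under $x\mapsto-x$ has this property for some $\rho$.

We call $b^\circ\in\mathcal B(s,A)$ *regular* if $b^\circ_n=f(n)$ for a smooth function $f$ on $[0,\infty)$ with $|f^{(k)}(t)|\le A_k(1+t)^{-1-s-k}$ for all $k\ge0$.

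**Theorem 5.** *Let the sites be $\rho$-uniform and let $b^\circ\in\mathcal B(s,A)$. Assume one of the following:*

- *(a) $3\le d<\infty$;*
- *(b) $d=2$, $s>1/\sqrt2$, and $N\le m^\gamma$ for a fixed $0<\gamma<4s+2$;*
- *(c) $d=2$, $b^\circ$ is regular, and $N\le m^\gamma$ for a fixed $\gamma>0$.*

*Then*
$$\mathbb E_{b^\circ}\int\|\psi_b-\psi_{b^\circ}\|_\infty\,\Pi(db\mid\mathbf Z)\le\mathcal R(b^\circ)\le C\left(m^{-1/2}+N^{-s/d}\right).$$
*The constant depends only on $d,s,A,\rho,\Pi$ and, where they appear, on $\gamma$ and $(A_k)$.*

**Proposition 6.** *Let the sites be $\rho$-uniform, and suppose that $\mathcal B(s,A/2)$ is nonempty. There is $c=c(d,s,A,\rho)>0$ such that every estimator $\hat\psi$ satisfies*
$$\sup_{b\in\mathcal B(s,A)}\mathbb E_b\|\hat\psi-\psi_b\|_\infty\ge c\left(m^{-1/2}+N^{-s/d}\right).$$

Two families fitted by Porcu et al. (2021) on $\mathbb S^2$ illustrate the conditions.

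The Legendre–Matérn family has $b_n\propto(\phi^2+n^2)^{-\nu-1/2}$ (Guinness and Fuentes, 2016). It is regular with $s=2\nu$, so case (c) covers every $\nu>0$.

For the exponential correlation $e^{-\theta/\phi}$, the numbers $I_n=b_n/(2n+1)$ are positive and satisfy
$$I_n/I_{n-2}=\{\phi^{-2}+(n-2)^2\}/\{\phi^{-2}+(n+1)^2\}$$
(Lantuéjoul et al., 2019). Hence $b_n\asymp(n+1)^{-2}$, and case (b) applies with $s=1$. The posterior then has the parametric rate $m^{-1/2}$ whenever $m\le N\le m^\gamma$ with $\gamma<6$.

## 6 Conclusion and Discussion

Under the conditions of Theorem 5, the prior of Porcu et al. (2021) attains the minimax rate with no modification or tuning. Our results concern the untruncated prior, known variance and noiseless observations.

We do not treat the posterior for $d=1$ or $d=\infty$. On $\mathbb S^2$, we do not know whether the threshold $1/\sqrt2$ or the growth restrictions on $N$ are necessary. The order of $\varphi$ at $\alpha=1/(1+s)$ is also left open.

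## Supplementary Material

### Part A. Known results used in the proofs

Here $2\le d<\infty$. A function of $\theta$ is identified with the corresponding function of the distance to a fixed pole.

**(F1)** (Szegő, 1975, Theorem 8.21.13.) Uniformly in $n\ge1$ and $1/n\le\theta\le\pi-1/n$,
$$h_n^{1/2}(\sin\theta)^{\frac{d-1}2}c_n(\cos\theta)=\mu_n\left\{\cos\left(\left(n+\tfrac{d-1}2\right)\theta-\tfrac{(d-1)\pi}4\right)+O\left(\tfrac1{n\sin\theta}\right)\right\},$$
with $\mu_n\asymp1$. In particular, $|c_n(\cos\theta)|\lesssim(n\sin\theta)^{-(d-1)/2}$ on $(0,\pi)$.

**(F2)** (Dai and Xu, 2013, Section 2.6; see also Narcowich et al., 2006.) Let $f$ be smooth, constant on $[0,1]$ and zero on $[4,\infty)$. For all integers $k,J\ge1$,
$$\Big|\sum_nf(n/J)h_nc_n(\cos\theta)\Big|\le CJ^d(1+J\theta)^{-k},$$
where $C$ depends on $d$, $k$ and bounds for finitely many derivatives of $f$.

We fix a smooth nonincreasing $\chi$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$, and put
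$$\Phi_J(\theta)=\sum_n\chi(n/J)h_nc_n(\cos\theta).$$
Then $\Phi_J(0)\asymp J^d$ and $\int|\Phi_J|\,d\omega\lesssim1$.

**(F3)** (Mhaskar et al., 2001.) There is $\kappa_1=\kappa_1(d)\in(0,1]$ such that any finite set with covering radius at most $2/K$ carries nonnegative weights that integrate exactly, with respect to $\omega$, all polynomials of degree at most $2\kappa_1K$.

**(F4)** Let $\xi^1,\dots,\xi^m$ be independent $\mathcal N(0,\Gamma)$ vectors with $\operatorname{tr}\Gamma\le t$ and $\|\Gamma\|\le CtK^{1-d}$. Since $\|\Gamma\|_F^2\le t\|\Gamma\|$, Lemma 1 of Laurent and Massart (2000) gives $c=c(C)>0$ such that
$$P\Big(\Big|\frac1m\sum_i|\xi^i|^2-\operatorname{tr}\Gamma\Big|>\frac t4\Big)\le2\exp(-cmK^{d-1}).$$

### Part B. Proof of Theorem 1

Write $R_n=1-\sum_{k<n}b_k$, and let $\mathrm{Be}$ be the beta function. The substitution $W_n=b_n/R_n$, $1-W_n=R_{n+1}/R_n$ has Jacobian $\prod_{n<J} R_n^{-1}$. It shows that, given $(\alpha,\vartheta)$, the vector $(B_0,\dots,B_{J-1})$ has density
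$$R_J^{\vartheta+J\alpha-1}\prod_{n<J}\frac{b_n^{-\alpha}R_n^{-1}}{\mathrm{Be}(1-\alpha,\vartheta_n)}. \tag{3}$$

*Part 1.* Obtain $b^*$ from $b^\circ$ by moving all mass at degrees $n\ge J$ to degree $0$. Then $\|b^*-b^\circ\|_1\le\epsilon/2$. With $\xi=\epsilon/4$, consider the box
$$\frac{\xi}{4J}\le b_n-(1-\xi)b_n^*\le\frac{\xi}{2J},\qquad n<J. \tag{4}$$
Any $b\in\Delta_\infty$ satisfying (4) has $R_J\in[\xi/2,\xi]$. It also equals $(1-\xi)b^*+\xi b'$ for some $b'\in\Delta_\infty$, so $\|b-b^\circ\|_1\le\epsilon$.

For some $\tau>0$, the set $\{\alpha\le1-\tau,\ \tau\le\vartheta+\alpha\le1/\tau\}$ has positive prior probability. On that set and on the box, (3) is at least $(\xi/2)^{J+1/\tau}\mathrm{Be}(\tau,\tau)^{-J}$. The box has volume $(\xi/4J)^J$. With (1), this proves part 1.

*Part 2, upper bounds on $\varphi$.* Take $J\asymp\epsilon^{-1/s}$ with $R_J(b^\circ)\le\epsilon/4$. For $\alpha=0$, use part 1.

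For $\alpha>0$, we have $1/\mathrm{Be}(1-\alpha,\vartheta_n)\gtrsim(n+1)^{1-\alpha}$. On (4), we have $R_J\asymp J^{-s}$, and $b_n\lesssim(n+1)^{-1-s}$ and $R_n\lesssim(n+1)^{-s}$ for $n<J$. The box therefore has probability at least
$$e^{-CJ}(J!)^{(1-\alpha)+\alpha(1+s)+s}\,J^{-s\alpha J}\,J^{-(1+s)J}\ge e^{-C'J}.$$

*Part 2, lower bounds on $\varphi$.* We have
$$1-\int\Phi_n\psi_b\,d\omega=\sum_k\{1-\chi(k/n)\}b_k\in[R_{2n}(b),R_n(b)].$$
Thus $\|\psi_b-\psi_{b^\circ}\|_\infty\le\epsilon$ implies $R_n(b)\ge R_{2n}(b^\circ)-C\epsilon$ and $R_{2n}(b)\le R_n(b^\circ)+C\epsilon$. With $n=\lfloor c\epsilon^{-1/s}\rfloor$ and $c$ small, it follows that
$$C_1^{-1}k^{-s}\le R_k(b)\le C_1k^{-s},\qquad 2\le k\le n. \tag{5}$$

If $\alpha=0$, then $-\log R_n(B)$ is a gamma variable with shape $n$ and rate $\vartheta$. So (5) has probability at most $\{\vartheta\log(C_1n^s)\}^n/n!\le e^{-c'n\log n}$ for large $n$.

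Now let $\alpha>0$. Fix $\Lambda>1$, and put $k=\lfloor n/\Lambda\rfloor$ and
$$U=\log\frac{R_k(B)}{R_n(B)}=-\sum_{j=k}^{n-1}\log(1-W_j).$$
The cumulant generating function of $-\log(1-W_j)$ is
$$\log\mathrm{Be}(1-\alpha,\vartheta_j-t)-\log\mathrm{Be}(1-\alpha,\vartheta_j).$$
Its derivative at $0$ is $(1-\alpha)/(\alpha j)+O(j^{-2})$, and its second derivative is $O(j^{-2})$ for $|t|\le\vartheta_j/2$. Hence $\mathbb EU=\frac{1-\alpha}\alpha\log\Lambda+o(1)$. Chernoff's bound, with $|t|$ a small multiple of $k$, gives $\Pi(|U-\mathbb EU|>1)\le2e^{-c'k}$.

On the other hand, (5) forces $|U-s\log\Lambda|\le2\log C_1+o(1)$. If $s\ne(1-\alpha)/\alpha$ and $\Lambda$ is large enough, this implies $|U-\mathbb EU|>1$. Since $k\asymp\epsilon^{-1/s}$, the proof is complete. ∎

### Part C. Proof of Theorem 2

Constants in this part depend only on $d$. Let $P$ be the joint law, in the Bayesian model, of $(\alpha,\vartheta)$, of $B$, and of the coefficients $a^i_{nl}$ of the $m$ fields (2). The data are a function of these coefficients. Put
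$$a_n^i=(a^i_{nl})_l,\qquad T_n=\frac1m\sum_i|a_n^i|^2 .$$
The first lemma is an integration by parts of Stein type. Its bound holds for all positive values of the $T_n$.

**Lemma 1.** *Let $L\ge2$, and let $\mathcal G$ be the $\sigma$-field generated by $(\alpha,\vartheta)$, $(B_n)_{n\ge L}$ and all the $a^i_{nl}$. Then, almost surely,*
$$\mathbb E_P\Big[\sum_{n<L}|B_n-T_n|\ \Big|\ \mathcal G\Big]\le\frac{17}{\sqrt m}+\Big|1-R_L(B)-\sum_{n<L}T_n\Big|.$$

*Proof.* Unmarked sums run over $n<L$. Put $r=R_L(B)\in(0,1)$. Given $(\alpha,\vartheta)$, the sequence $(B_n/r)_{n\ge L}$ is independent of $(B_n)_{n<L}$. By (2) and (3), the conditional density of $(B_n)_{n<L}$ on the simplex $\{b_n>0,\ \sum b_n=1-r\}$ is therefore proportional to
$$p(b)=\prod_{n<L}b_n^{-\alpha-mh_n/2}\exp\Big(-\frac{mh_nT_n}{2b_n}\Big)\prod_{j=1}^{L-1}R_j^{-1},\qquad R_j=r+\sum_{j\le k<L}b_k .$$
Regard $p$ as a function on the positive orthant. With $e_n=b_n-T_n$ and $\sigma_n=b_n^2/h_n$,
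$$\partial_n\log p=-\frac m2\frac{e_n}{\sigma_n}-\frac{g_n}{b_n},\qquad g_n=\alpha+b_n\sum_{j=1}^nR_j^{-1}.$$
Since $R_j\ge b_n$ for $j\le n$, we have $0\le g_n\le n+1\le h_n$.

Let $\zeta(t)=t/\sqrt{1+t^2}$, and define
$$t_n=\frac{\sqrt m\,e_n}{b_n},\qquad \pi_n=\frac{\sigma_n}{\sum_k\sigma_k},\qquad\bar\zeta=\sum\pi_n\zeta(t_n),\qquad v_n=\sigma_n\{\zeta(t_n)-\bar\zeta\}.$$
Then $\sum v_n=0$ on the whole orthant. So $v$ is tangent to the simplex, and its divergence along the simplex equals $\sum\partial_nv_n$.

Almost surely all $T_n$ are positive. The exponential factors then make $pv$ continuously differentiable on the closed simplex and zero on its boundary. Writing $\mathbb E$ for the conditional expectation, the divergence theorem gives
$$\frac m2\,\mathbb E\sum\{\zeta(t_n)-\bar\zeta\}e_n=\mathbb E\sum\partial_nv_n-\mathbb E\sum\frac{v_ng_n}{b_n}. \tag{6}$$

The last sum is at most $2\sum b_ng_n/h_n\le2$ in absolute value. Since $\partial_nt_n=(\sqrt m-t_n)/b_n$, differentiation gives
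$$\partial_nv_n=(1-\pi_n)\frac{b_n}{h_n}\Big[2\{\zeta(t_n)-\bar\zeta\}+\zeta'(t_n)(\sqrt m-t_n)\Big].$$
As $|\zeta(t)|$, $|\zeta'(t)|$ and $|t\zeta'(t)|$ are at most $1$, we get $\sum\partial_nv_n\le\sqrt m+5$. Finally, $t\zeta(t)\ge|t|-1$ gives
$$\sum\{\zeta(t_n)-\bar\zeta\}e_n\ge\sum|e_n|-m^{-1/2}-\Big|\sum e_n\Big|.$$
Here $\sum e_n=1-r-\sum T_n$ is $\mathcal G$-measurable. Substituting in (6), we obtain $\mathbb E\sum|e_n|\le|\sum e_n|+3m^{-1/2}+14/m$. ∎

Next, choose a maximal $1/K$-separated subset $\{y_j\}$ of the sites. Its covering radius is at most $2/K$. Let $w_j$ be weights for it as in (F3), and put
$$\bar Y_{nl}=(\sqrt{w_j}\,Y_{nl}(y_j))_j,\qquad \bar G_n=\frac1{h_n}\sum_l\bar Y_{nl}\bar Y_{nl}^\top=\big(\sqrt{w_jw_k}\,c_n(y_j^\top y_k)\big)_{j,k}.$$
Note that $\operatorname{tr}\bar G_n=1$. The subset serves only to build auxiliary statistics, and the posterior still uses all sites.

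**Lemma 2.** *There is $\kappa=\kappa(d)>0$ such that, if $\kappa K\ge1$, there are integers $\kappa K\le L_0\le L\le K$, with $L\ge2$, for which:*

1. *the vectors $\bar Y_{nl}$, $n<L$, are orthonormal;*
2. *$\operatorname{tr}(H\bar G_n)\le1/2$ for $n\ge L$, where $H$ is the orthogonal projection onto the span of $\{\bar Y_{kl}:k<L_0\}$;*
3. *$\|\bar G_n\|\lesssim K^{1-d}$ for $n\ge L_0$.*

*Proof.* For a small $\tau\in(0,1)$, take $L=\lfloor\kappa_1K\rfloor$, $L_0=\lfloor\tau^2L\rfloor$ and $\kappa=\tau^2\kappa_1/4$.

Claim 1 is the exactness of the quadrature. By Bessel's inequality it gives $w_j\sum_{n<L}h_n\le1$, so $w_j\lesssim K^{-d}$. By separation, a cap of radius $t$ then has total weight $\lesssim(t+1/K)^d$.

For claim 2, we have $H\preceq\sum_k\chi(k/L_0)h_k\bar G_k$. Therefore
$$\operatorname{tr}(H\bar G_n)\le\max_j\sum_kw_k\,|\Phi_{L_0}(\theta(y_j,y_k))|\,|c_n(y_j^\top y_k)|.$$
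The points with $\sin\theta(y_j,y_k)\le\tau/L_0$ lie in two caps of radius $2\tau/L_0$. They contribute $\lesssim L_0^d(\tau/L_0+1/K)^d\lesssim\tau^d$. At the other points, (F1) and $n\ge L_0/\tau^2$ give $|c_n|\lesssim\tau^{1/2}$. Moreover, (F2) and the cap bound give $\sum_kw_k|\Phi_{L_0}(\theta(y_j,y_k))|\lesssim1$. These constants do not depend on $\tau$, so claim 2 holds for a small $\tau=\tau(d)$.

For claim 3 we use a zonal filter, as in the spherical large sieve of Speckbacher and Hrycak (2019). Let $r=1/(2K)$ and
$$f_j(x)=c_n(x^\top y_j)\mathbb I\{\theta(x,y_j)<r\},\qquad S=\int f_j^2\,d\omega .$$
The $f_j$ have disjoint supports. By the Funk–Hecke formula, the projection of $f_j$ onto harmonics of degree $n$ is $h_nS\,c_n(x^\top y_j)$. Bessel's inequality for $\sum_jt_jf_j$ thus reads
$$h_nS^2\sum_{j,k}t_jt_kc_n(y_j^\top y_k)\le S\sum_jt_j^2 .$$
Hence $\|\bar G_n\|\lesssim K^{-d}/(h_nS)$, and it suffices to show that $h_nS\gtrsim r$.

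If $nr$ exceeds a large constant, integrate the square of (F1) over $[r/2,r]$. Otherwise $n\asymp1/r$. In that case, Bernstein's inequality for trigonometric polynomials gives $c_n(\cos\theta)\ge1-n^2\theta^2/2$, so $S\gtrsim r^d$, while $h_n\asymp r^{1-d}$. ∎

*Proof of Theorem 2.* If $\kappa K<1$, then $\eta=1$ and the claim follows from $\mathcal R\le2$. Otherwise take $L_0$, $L$ and $H$ from Lemma 2.

**Step 1: change of measure.** Define $Q$ by $dQ/dP=p_{b^\circ}(\mathbf Z)/p_\Pi(\mathbf Z)$. Under $Q$, the data have density $p_{b^\circ}$, and the other variables follow their posterior given the data. Thus $\mathcal R(b^\circ)=\mathbb E_Q\|B-b^\circ\|_1$. For every event $E$, the Cauchy–Schwarz inequality gives
$$Q(E)\le e^DP(E)^{1/2}. \tag{7}$$
This is a form of the evidence bound in Schwartz's method.

Put
$$\Xi=R_L(B)+R_L(b^\circ)+\sum_{n<L}|T_n-b_n^\circ|.$$
This variable is $\mathcal G$-measurable and bounds the last term in Lemma 1. Also, $\|B-b^\circ\|_1\le\sum_{n<L}|B_n-T_n|+\Xi$. Since $dQ/dP$ is $\mathcal G$-measurable, Lemma 1 holds under $Q$ as well. As $\|B-b^\circ\|_1\le2$, we obtain
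$$\mathcal R(b^\circ)\le17m^{-1/2}+2\,\mathbb E_Q\min(\Xi,1). \tag{8}$$

**Step 2: the posterior tail.** Let
$$\bar Z^i=(\sqrt{w_j}\,Z^i(y_j))_j,\qquad V=\frac1m\sum_i|(I-H)\bar Z^i|^2 .$$
Given $B=b$, the vectors $(I-H)\bar Z^i$ have covariance $\sum_{n\ge L_0}b_n(I-H)\bar G_n(I-H)$. For $b=b^\circ$, its trace is at most $\eta$ and its norm is $\lesssim\eta K^{1-d}$. So (F4) gives $Q(V>2\eta)\le2e^{-cM}$.

Now suppose that $t=R_L(b)>8\eta$. By Anderson's inequality, deleting the degrees $n<L$ can only increase the probability that $V\le2\eta$. By Lemma 2, the remaining covariance has trace in $[t/2,t]$ and norm $\lesssim tK^{1-d}$. Hence (F4) shows that
$$E_1=\{V\le2\eta,\ R_L(B)>8\eta\}$$
has $P(E_1)\le2e^{-cM}$.

**Step 3: aliasing.** For $n<L$, put
$$\hat a^i_{nl}=\bar Y_{nl}^\top\bar Z^i,\qquad u^i_{nl}=\hat a^i_{nl}-a^i_{nl},\qquad \hat T_n=\frac1m\sum_i|\hat a_n^i|^2 .$$
By orthonormality, $u^i=(u^i_{nl})_{n<L,\,l}$ depends only on the coefficients of degree at least $L$. Under $P$ and given $B=b$, it is centered Gaussian and independent of the coefficients of degree below $L$. Its covariance has trace at most $R_L(b)$ and norm $\lesssim R_L(b)K^{1-d}$. We have
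$$\sum_{n<L}|\hat T_n-T_n|\le U+2X,\qquad U=\frac1m\sum_i|u^i|^2,\quad X=\sum_{n<L}\Big|\frac1m\sum_i\langle a_n^i,u_n^i\rangle\Big|. \tag{9}$$
By (F4), the event $E_2=\{R_L(B)\le8\eta,\ U>10\eta\}$ has $P(E_2)\le2e^{-cM}$.

Let $T=\sum_{n<L}T_n$. Condition on $B$ and on the coefficients of degree below $L$. Then $X$ is a maximum, over $2^L$ choices of signs, of centered Gaussian variables with variance $\lesssim TR_L(B)/M$. Since $L\le D$, for a large constant $C$ the event
$$E_3=\{R_L(B)\le8\eta,\ X>C(T\eta D/M)^{1/2}\}$$
has $P(E_3)\le2^Le^{-5D}\le e^{-4D}$.

Take $\kappa_0=c/4$ and $E=\{V>2\eta\}\cup E_1\cup E_2\cup E_3$. By (7),
$$Q(E)\lesssim e^{-cM/4}+e^{-D}\lesssim1/m .$$

Let $\hat T=\sum_{n<L}\hat T_n$. Bessel's inequality gives $\mathbb E_Q\hat T\le\mathbb E_{b^\circ}|\bar Z^1|^2=1$. Outside $E$, we have $R_L(B)\le8\eta$ and $T\le2\hat T+2U\le2\hat T+20$. So (9) yields
$$\mathbb E_Q\min(\Xi,1)\lesssim\frac1m+\eta+(\eta D/M)^{1/2}+\mathbb E_{b^\circ}\sum_{n<L}|\hat T_n-b_n^\circ|. \tag{10}$$

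**Step 4: sampling error.** The last term involves only the data. We may therefore compute it with fields (2) generated from $b^\circ$. For those fields,
$$\mathbb E|T_n-b_n^\circ|\le b_n^\circ\sqrt{2/m},\qquad \mathbb EU\le\eta,$$
$$\mathbb EX\le\sum_{n<L}\Big(\frac{b_n^\circ\,\mathbb E|u_n^1|^2}{mh_n}\Big)^{1/2}\le\sqrt{\eta/m}.$$
By (9), the last term of (10) is $\lesssim m^{-1/2}+\eta$. Together with (8), this proves the theorem. ∎

### Part D. Proofs of Proposition 3 and Corollary 4

Note that $\lambda\le1$. Let $\mathcal U=\{b:\|b-b^*\|_1\le\lambda/(6Nm)\}$. For $b\in\mathcal U$, (1) gives $\|\Sigma_b-\Sigma_{b^*}\|_F\le\lambda/(6m)$. Hence $\|\Sigma_b-\Sigma_{b^\circ}\|\le\lambda/3$ and $\Sigma_b\succeq(2\lambda/3)I$.

The eigenvalues $\nu_k$ of $\Sigma_b^{-1/2}(\Sigma_{b^\circ}-\Sigma_b)\Sigma_b^{-1/2}$ thus lie in $[-1/2,1/2]$. A Gaussian integral gives
$$\log\int\frac{p_{b^\circ}^2}{p_b}=-\frac m2\sum_k\log(1-\nu_k^2)\le\frac{3m}{2\lambda^2}\|\Sigma_b-\Sigma_{b^\circ}\|_F^2\le1+\frac{3m}{\lambda^2}\|\Sigma_{b^*}-\Sigma_{b^\circ}\|_F^2 .$$
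By Jensen's inequality,
$$\int p_{b^\circ}^2/p_\Pi\le\Pi(\mathcal U)^{-1}\sup_{b\in\mathcal U}\int p_{b^\circ}^2/p_b .$$
Part 1 of Theorem 1, applied at $b^*$, bounds $\Pi(\mathcal U)$ from below and proves Proposition 3.

For fixed sites, a finitely supported $b^*$ can make $\|\Sigma_{b^*}-\Sigma_{b^\circ}\|_F$ arbitrarily small. Hence $D=o(m)$, and Corollary 4 follows from Theorem 2. ∎

### Part E. Proof of Theorem 5

We may assume that $M$ exceeds any given constant, since $m\le M$ and $\mathcal R\le2$. Note that $\eta\lesssim K^{-s}\asymp N^{-s/d}$.

**Step 1: eigenvalues.** Consider the matrix $(\Phi_J(\theta_{jk}))_{j,k}=\sum_n\chi(n/J)h_nG_n$. Its diagonal entries are $\asymp J^d$. By (F2) and separation, the absolute off-diagonal row sums are $\lesssim J^d(Jq)^{-d-1}$. Diagonal dominance gives
$$cJ^dI\preceq\sum_n\chi(n/J)h_nG_n\preceq CJ^dI\qquad\text{for } J\ge C_1K. \tag{11}$$
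We have $b_n^\circ\gtrsim J^{-s-d}\chi(n/J)h_n$ for all $n$. Taking $J=\lceil C_1K\rceil$ shows that $\lambda\gtrsim K^{-s}$.

**Step 2: a general bound on $D$.** We show that
$$D\lesssim KM^\beta \tag{12}$$
for every fixed $\beta>1/(2s+d)$.

Let $J=\lceil KM^{1/(2s+d)}\rceil$. Put $b_n^*=b_n^\circ$ for $n<J$ and $b_n^*=0$ for $n\ge3J$. Spread the mass of $b^\circ$ at even degrees $n\ge J$ uniformly over the even degrees in $[J,3J)$, and do the same for odd degrees.

Then $\delta_n=b_n^*-b_n^\circ$ vanishes for $n<J$, and $|\delta_n|\lesssim n^{-1-s}$ otherwise. Since $c_n(\pm1)=(\pm1)^n$, the function $g=\psi_{b^*}-\psi_{b^\circ}$ vanishes at $0$ and $\pi$.

Let $J_i=2^iJ$, and let $g_i$ be the part of $g$ with degrees in $[J_i,2J_i)$. On that block, $|\delta_n|\lesssim J_i^{-s-d}h_n$. Each $G_n$ is positive semidefinite, so (11) at scale $2J_i$ gives
$$\|\Sigma_{b^*}-\Sigma_{b^\circ}\|\lesssim\sum_{i\ge0}J_i^{-s}\lesssim J^{-s}.$$
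For large $M$, this norm is at most $\lambda/6$.

For the Frobenius norm we adapt the large sieve argument of Gallagher (1967). Partition $[q,\pi-q]$ into intervals $\mathcal I$ with lengths in $[q/2,q]$. For fixed $j$, a volume comparison shows that the number of $k$ with $\theta_{jk}\in\mathcal I$ is $\lesssim q^{1-d}\min_{\mathcal I}(\sin\theta)^{d-1}$.

Put $F=g_i(\theta)(\sin\theta)^{(d-1)/2}$. By orthogonality,
$$\int_0^\pi F^2\asymp\sum_{J_i\le n<2J_i}\delta_n^2/h_n\lesssim J_i^{-2s-d}.$$
The Laplace–Beltrami eigenvalues $n(n+d-1)$ on the block are $\lesssim J_i^2$, and $|\cot\theta|\lesssim J_i$ on $[q,\pi-q]$. Hence $\int_q^{\pi-q}(F')^2\lesssim J_i^2\int_0^\pi F^2$. Summing the inequality
$$\sup_{\mathcal I}F^2\le|\mathcal I|^{-1}\int_{\mathcal I}F^2+2\int_{\mathcal I}|FF'|$$
over the intervals gives
$$\sum_{k:\ q\le\theta_{jk}\le\pi-q}g_i(\theta_{jk})^2\lesssim K^{d-1}J_i^{1-2s-d}.$$

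Sum over $j$ and apply Minkowski's inequality in $i$. All remaining pairs have $\theta_{jk}\in\{0,\pi\}$, where $g$ vanishes. Therefore
$$m\lambda^{-2}\|\Sigma_{b^*}-\Sigma_{b^\circ}\|_F^2\lesssim mK^{2s+2d-1}J^{1-2s-d}\le J .$$
Proposition 3 now gives $D\lesssim J\log M$, which proves (12).

**Step 3: regular sequences.** If $b^\circ$ is regular, then (12) holds for every fixed $\beta>0$.

To see this, let $J=\lceil KM^{\beta/2}\rceil$ and $J_i=2^iJ$. The function $\chi_1(t)=\chi(t/2)-\chi(t)$ is nonnegative and supported in $[1,4]$. Put
$$b_n^*=\chi(n/J)b_n^\circ+\mu\chi_1(n/J),$$
where $0\le\mu\lesssim J^{-1-s}$ makes the total mass one. Then
$$b_n^*-b_n^\circ=\mu\chi_1(n/J)-\sum_{i\ge0}\chi_1(n/J_i)f(n).$$

The multiplicity $h_n$ is a polynomial in $n$ of degree $d-1$, positive on $[0,\infty)$. By regularity, the $i$th summand therefore equals $J_i^{-s-d}f_i(n/J_i)h_n$, where $f_i$ is supported in $[1,4]$ and has each derivative bounded uniformly in $i$ and $J$. The first term has the same form at scale $J$. By (F2), for every $k$,
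$$|\psi_{b^*}(\theta)-\psi_{b^\circ}(\theta)|\le C_kJ^{-s}(J\theta)^{-k}.$$

The diagonals of the two covariance matrices agree, so
$$\|\Sigma_{b^*}-\Sigma_{b^\circ}\|_F\le C_k'NK^{-s}M^{-k\beta/2}.$$
Fix $k\ge6/\beta$. Since $N\sqrt m\lesssim M^2$, the right side is at most $\lambda/(6\sqrt m)$ for large $M$. Proposition 3 gives $D\lesssim J\log M\lesssim KM^\beta$.

**Step 4: conclusion.** In case (a), take $\beta=1/3$. Since $K\le(M/m)^{1/2}$, (12) gives $D/M\lesssim m^{-1/2}M^{-1/6}$. Thus $D\le\kappa_0M$ for large $M$, and
$$\eta D/M\lesssim K^{-s}m^{-1/2}\le K^{-2s}+m^{-1}.$$

In cases (b) and (c), $M=mK$. Choose $\beta$ for which (12) holds and
$$\beta\le\frac s{2s+1},\qquad\beta<\frac2{2+\gamma}.$$
In case (c) this is possible by Step 3. In case (b) it is possible by Step 2, because the assumptions on $s$ and $\gamma$ make both bounds exceed $1/(2s+2)$.

Since $M\lesssim m^{1+\gamma/2}$, we have $D/M\lesssim M^\beta/m\to0$ as $M\to\infty$. Moreover,
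$$\eta D/M\lesssim K^{\beta-s}m^{\beta-1}\le(K^{-2s})^\beta(m^{-1})^{1-\beta}\le K^{-2s}+m^{-1}.$$
In all three cases, Theorem 2 gives $\mathcal R(b^\circ)\lesssim m^{-1/2}+K^{-s}$. ∎

### Part F. Proof of Proposition 6

Fix $b\in\mathcal B(s,A/2)$, which forces $A\ge2$. If $\sum_n\delta_n=0$ and $|\delta_n|\le A^{-1}(n+1)^{-1-s}$, then $b+\delta\in\mathcal B(s,A)$. We use two such perturbations, each with a small constant $\tau>0$.

First, move mass $\tau m^{-1/2}$ from degree $0$ to degree $1$. This changes $\psi_b(\pi)$ by $2\tau m^{-1/2}$. Only the laws of the coefficients of degrees $0$ and $1$ in (2) change. The Kullback–Leibler divergence between the two laws of all coefficients, and hence of the data, is $O(\tau^2)$. Le Cam's two-point bound (Tsybakov, 2009, Theorem 2.2) gives a maximal risk $\gtrsim m^{-1/2}$.

Second, we perturb $\psi_b$ at distances that are never observed. Marceca et al. (2026) use the same principle for restricted domains. Let $f$ be smooth and supported in $[1/2,1]$, with $\|f\|_\infty=1$. Put $g(\theta)=\tau q^sf(\theta/q)$ and $\delta_n=h_n\int g\,c_n\,d\omega$.

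With $\nabla^2$ the Laplace–Beltrami operator, $(1-q^2\nabla^2)^kg$ has $L^1(\omega)$ norm $\lesssim\tau q^{s+d}$ for fixed $k$. Taking $2k\ge s+d$, self-adjointness gives
$$|\delta_n|\lesssim\tau h_nq^{s+d}(1+nq)^{-2k}\lesssim\tau(n+1)^{-1-s}.$$
Thus $g=\sum_n\delta_nc_n$ with uniform convergence, and $\sum_n\delta_n=g(0)=0$.

Since $g$ vanishes at every $\theta_{jk}$, the sequences $b$ and $b+\delta$ give the same law for the data. Their correlation functions are at uniform distance $\tau q^s$. Every estimator therefore has risk at least $\tau q^s/2\asymp N^{-s/d}$ at one of them. Combining the two lower bounds proves the proposition. ∎
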